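\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{{\rm tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\row}{{\rm row}}

\begin{document}

\title{\LARGE \bf
An Averaging Proof of the $H_2$ Performance Conditions for
Discrete-Time Linear Systems with i.i.d.\ Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the inequality characterization of $H_2$ performance
due to Hosoe, Okamoto and Hagiwara for discrete-time linear systems with
independent and identically distributed (i.i.d.), square-integrable
coefficients. The analysis theorem is first proved directly from the
definitions, by averaging finitely many iterates of an affine map. The
construction uses no Lyapunov theorem, Gramian, matrix series or decay
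rate. The linear matrix inequality (LMI) conditions for analysis and
static state-feedback synthesis are then derived under the original
assumptions.
\end{abstract}

\section{Introduction}

This paper simplifies the proof of the basic theorem on $H_2$ performance
of discrete-time linear systems whose coefficients are square-integrable
functions of an independent and identically distributed (i.i.d.) process.
Such systems have long been studied under the name of systems with white
parameters \cite{Koning}. They include systems with i.i.d.\ multiplicative
noise \cite{Boyd} or i.i.d.\ switching, and their coefficients may be
unbounded.

For this class, Hosoe and Hagiwara \cite{HH} showed that asymptotic and
exponential stability in the second moment coincide and are characterized
by a Lyapunov inequality. Hosoe, Okamoto and Hagiwara
\cite[Theorem~3]{HOH} then characterized stability together with an $H_2$
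norm bound by two inequalities in a matrix $P$, and derived linear matrix
inequality (LMI) conditions from them. Their proof uses both directions of
the Lyapunov theorem and a separate convergence theorem for the norm. To
find $P$, it constructs a Gramian as an infinite series and perturbs it by
a Lyapunov matrix, with two cases for the size of the perturbation.
Arguments of this type can be written compactly with positive operators,
as is customary for Markov jump systems and systems with multiplicative
noise \cite{Costa,Dragan}; see \cite{Moussa} for a recent operator
treatment of stability in the i.i.d.\ case. The compact version still
obtains $P$ by solving a Lyapunov equation.

The proof given here removes that step. We take for $P$ the arithmetic
mean of finitely many finite-horizon cost matrices with a common, large
terminal weight. The first inequality then holds by telescoping, and the
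second because a convergent sequence of numbers and its means have the
same limit. Stability is used only through the fact that the second moment
of the state tends to zero. As a result, the Lyapunov theorem, the
finiteness of the norm and the equivalence of the two stability notions
become consequences of the proof.

The devices involved have earlier sources. Averaging an orbit of an affine
map is the idea behind the Markov--Kakutani fixed point theorem
\cite{Kakutani}. Lyapunov functions are built from finite sums by
Geiselhart {\it et al.} \cite{Geiselhart}, and for zero output our
construction is a second-moment version of theirs. Means of finite-horizon
costs also appear in deterministic optimal control \cite{Schwenkel,Mair}.
The contribution of this paper is the observation that one such mean
satisfies the strict inequality and approaches the exact $H_2$ cost at the
same time. The sufficiency argument and the passage to LMIs follow known
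lines, and are proved in full to keep the paper self-contained.

Section~\ref{sc:sys} recalls the systems and their $H_2$ norm.
Section~\ref{sc:anal} proves the analysis theorem and compares the proof
with earlier ones. Section~\ref{sc:syn} treats synthesis,
Section~\ref{sc:ex} illustrates the construction, and
Section~\ref{sc:concl} gives closing remarks.

Our notation follows \cite{HOH}. The symbols ${\bf N}$ and ${\bf N}_0$
stand for the positive and the non-negative integers, and
${\bf S}^{n\times n}$ and ${\bf S}_+^{n\times n}$ for the real symmetric
and the positive definite matrices of size $n$. Inequalities between
symmetric matrices refer to definiteness. We write $\|\cdot\|$ for the
Euclidean norm, $\tr$ for the trace, $\otimes$ for the Kronecker product
and $E[\cdot]$ for expectation. The row vector $\row(U)$ lists the rows of
$U$ one after another, and $*$ marks a block determined by symmetry. The
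$k$th iterate of a map $T$ is $T^k$, with $T^0$ the identity. Empty sums
are zero.

\section{Discrete-Time Linear Systems with i.i.d.\ Coefficients and
$H_2$ Norm}
\label{sc:sys}

\subsection{System Class}

Given a sequence of random vectors $(\xi_k)_{k\in{\bf N}_0}$, let $G$ be
the system
\begin{align}
x_{k+1}&=A(\xi_k)x_k+B(\xi_k)w_k,\notag\\
z_k&=C(\xi_k)x_k+D(\xi_k)w_k. \label{eq:sys}
\end{align}
Here $x_k\in{\bf R}^n$, $w_k\in{\bf R}^{p_w}$, $z_k\in{\bf R}^{q_z}$, the
initial state is deterministic, and $A,B,C,D$ are matrix-valued Borel
functions. We abbreviate $A(\xi_k)$ to $A_k$, and likewise for $B,C,D$.
The assumptions are those of \cite{HOH}.

\begin{assumption}
\label{as:iid}
The vectors $\xi_0,\xi_1,\ldots$ are i.i.d.
\end{assumption}

\begin{assumption}
\label{as:sq}
Every entry of $A_0,B_0,C_0,D_0$ has a finite second moment.
\end{assumption}

Coefficients at the same time instant may depend on each other in any way.

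\subsection{$H_2$ Norm}

\begin{definition}
We call $G$ exponentially stable in the second moment if, for some $a>0$
and $\lambda\in(0,1)$, its state under $w\equiv0$ obeys
\begin{align}
E[\|x_k\|^2]\leq a^2\lambda^{2k}\|x_0\|^2 \label{eq:stab}
\end{align}
for all $k\in{\bf N}_0$ and $x_0\in{\bf R}^n$.
\end{definition}

The impulse response of $G$ is given by $H_0:=D_0$, $H_1:=C_1B_0$ and
$H_k:=C_kA_{k-1}\cdots A_1B_0$ for $k\geq2$. As in \cite{HOH}, put
\begin{align}
s_K:=\sum_{k=0}^{K}E[\tr(H_k^TH_k)],\quad
\|G\|_2^2:=\lim_{K\to\infty}s_K. \label{eq:norm}
\end{align}
The terms are non-negative, so the limit exists in $[0,\infty]$. We do not
need to know in advance that it is finite.

\section{$H_2$ Performance Analysis}
\label{sc:anal}

\subsection{Expectation-Based Inequality Condition}

We begin by expressing the above definitions through three maps. With
$Q:=E[C_0^TC_0]$, define for $M\in{\bf S}^{n\times n}$
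\begin{align*}
L(M)&:=E[A_0^TMA_0],\qquad T(M):=L(M)+Q,\\
J(M)&:=E[\tr(D_0^TD_0+B_0^TMB_0)].
\end{align*}
The map $L$ is linear, $T$ and $J$ are affine, and all three preserve the
order $\leq$. By induction,
\begin{align}
T^k(M)=T^k(0)+L^k(M),\quad T^k(0)=\sum_{j=0}^{k-1}L^j(Q).
\label{eq:iter}
\end{align}

Let $V$ be a square-integrable random matrix with $n$ rows that is
independent of $\xi_k$. Expanding entrywise and factoring the expectations
shows that $A_kV$ and $C_kV$ are square-integrable, with
\begin{align*}
E[(A_kV)^TMA_kV]&=E[V^TL(M)V],\\
E[(C_kV)^TC_kV]&=E[V^TQV].
\end{align*}
Apply these rules to $x_k=A_{k-1}\cdots A_0x_0$ and to $H_k$, removing the
latest factor each time. For $k\geq1$ they give
$E[H_k^TH_k]=E[B_0^TL^{k-1}(Q)B_0]$, and so for all $k\in{\bf N}_0$
\begin{align}
E[\|x_k\|^2]=x_0^TL^k(I)x_0,\qquad s_k=J(T^k(0)), \label{eq:dict}
\end{align}
where $x_k$ is the state under $w\equiv0$.

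We can now prove the main theorem, \cite[Theorem~3]{HOH}.

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{as:iid} and \ref{as:sq} hold, and let $\gamma>0$.
Then each of the conditions below implies the other.
\begin{enumerate}
\item $G$ is exponentially stable in the second moment, and
$\|G\|_2<\gamma$.
\item Some $P\in{\bf S}_+^{n\times n}$ satisfies
\begin{align}
&E[P-A_0^TPA_0-C_0^TC_0]>0, \label{eq:c1}\\
&E[\tr(D_0^TD_0+B_0^TPB_0)]<\gamma^2, \label{eq:c2}
\end{align}
that is, $T(P)<P$ and $J(P)<\gamma^2$.
\end{enumerate}
\end{theorem}

\medskip

\begin{proof}
2$\Rightarrow$1:
Since $L(P)<P$, we have $L(P)\leq\lambda^2P$ for some $\lambda\in(0,1)$.
Take $\alpha,\beta>0$ with $\alpha I\leq P\leq\beta I$. Then
\begin{align}
\alpha L^k(I)\leq L^k(P)\leq\lambda^{2k}P\leq\beta\lambda^{2k}I,
\label{eq:decay}
\end{align}
which by (\ref{eq:dict}) gives (\ref{eq:stab}) with $a^2=\beta/\alpha$.
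Likewise, $T^k(0)\leq T^k(P)\leq P$ for all $k$, so (\ref{eq:dict}) gives
\begin{align}
\|G\|_2^2\leq J(P), \label{eq:upper}
\end{align}
and the right-hand side is less than $\gamma^2$.

\medskip

1$\Rightarrow$2:
Stability and (\ref{eq:dict}) give $L^k(I)\to0$. Choose $m\in{\bf N}$ with
$L^m(I)<I$, and then $c>0$ so large that $T^m(0)<c(I-L^m(I))$. The
matrices
\begin{align*}
M_k:=T^k(cI)=T^k(0)+cL^k(I)\geq0
\end{align*}
then satisfy $M_m<M_0$. Since $T^m$ preserves order,
$M_0>M_m\geq M_{2m}\geq\cdots$. For $N=m,2m,\ldots$, form the mean
\begin{align}
P_N:=\frac1N\sum_{k=0}^{N-1}M_k\geq\frac cN I>0. \label{eq:mean}
\end{align}
Affine maps commute with means, and therefore
\begin{align}
&P_N-T(P_N)=\frac{M_0-M_N}{N}>0, \label{eq:tele}\\
&J(P_N)=\frac1N\sum_{k=0}^{N-1}
\Big(s_k+c\,\tr\big(E[B_0B_0^T]L^k(I)\big)\Big). \label{eq:cost}
\end{align}
The summands in (\ref{eq:cost}) tend to $\|G\|_2^2<\gamma^2$, and hence so
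do their means. Thus $P=P_N$ satisfies condition~2 for every sufficiently
large multiple $N$ of $m$.
\end{proof}

\subsection{Comparison with Earlier Proofs}

The two theorems on which the proof in \cite{HOH} rests
\cite[Theorems~1 and 2]{HOH} can now be read off from the above argument.
The same is true of the passage from asymptotic to exponential stability
\cite[Theorem~1 and Corollary~1]{HH}.

\begin{corollary}
\label{co:stab}
Under Assumptions~\ref{as:iid} and \ref{as:sq}, the three properties below
are equivalent, and they imply $\|G\|_2<\infty$.
\begin{enumerate}
\item $E[\|x_k\|^2]\to0$ for $w\equiv0$ and every $x_0\in{\bf R}^n$.
\item $L(P)<P$ for some $P\in{\bf S}_+^{n\times n}$.
\item $G$ is exponentially stable in the second moment.
\end{enumerate}
\end{corollary}

\begin{proof}
By (\ref{eq:dict}), property~1 says that $L^k(I)\to0$. Nothing else was
used to obtain (\ref{eq:mean}) and (\ref{eq:tele}), so $P_m>0$ and
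$L(P_m)\leq T(P_m)<P_m$. This gives property~2, and also
$\|G\|_2^2\leq J(P_m)<\infty$ as in (\ref{eq:upper}). The implication
2$\Rightarrow$3 is (\ref{eq:decay}), and 3$\Rightarrow$1 is immediate.
\end{proof}

The shortest other proof of necessity that we know is the operator form of
the Gramian argument. It takes
\begin{align}
P=\sum_{k=0}^{\infty}L^k(Q+\varepsilon I) \label{eq:series}
\end{align}
with a small $\varepsilon>0$. One proves convergence of the series by a
geometric or spectral estimate, checks that its sum solves
$P-L(P)=Q+\varepsilon I$, and identifies $J(P)$ at $\varepsilon=0$ with
$\|G\|_2^2$. In the present notation that argument is also only a few
lines long, and the gain over it lies in the ingredients rather than in
length. The mean (\ref{eq:mean}) needs no summability estimate, no exact
solution of an equation and no perturbation of such a solution. The
difference is visible in Corollary~\ref{co:stab}. To use (\ref{eq:series})
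under property~1, one must first turn convergence into a rate, by a
separate argument as in \cite{HH} or through the spectral radius as in
\cite{Moussa}. The mean applies as it stands.

\subsection{Numerically Tractable Condition}

To move $P$ outside the expectations, we use the factorization of
\cite{HH}, stated once for a general matrix. Let $U$ be a
square-integrable random $r\times p$ matrix with rows $u_1,\ldots,u_r$.
Take any factorization
\begin{align*}
E[\row(U)^T\row(U)]=\bar U^T\bar U,\quad
\bar U=[\bar U_1,\ldots,\bar U_r]
\end{align*}
with $\bar U_i\in{\bf R}^{\ell\times p}$. One exists with $\ell\leq rp$,
because the left-hand side is positive semidefinite. We call
$\widetilde U:=[\bar U_1^T,\ldots,\bar U_r^T]^T$ an {\it $\ell$-factor} of
$U$. Since $E[u_i^Tu_j]=\bar U_i^T\bar U_j$, every
$M\in{\bf S}^{r\times r}$ satisfies
\begin{align}
E[U^TMU]=\sum_{i,j}M_{ij}\bar U_i^T\bar U_j
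=\widetilde U^T(M\otimes I_\ell)\widetilde U. \label{eq:gram}
\end{align}
This yields \cite[Theorem~4]{HOH}.

\begin{theorem}
\label{th:trac}
Under Assumption~\ref{as:sq}, let $\widetilde A$ be an $\bar n$-factor of
$A_0$. For any $\gamma>0$ and $P\in{\bf S}_+^{n\times n}$, the
inequalities (\ref{eq:c1}) and (\ref{eq:c2}) are respectively equivalent
to
\begin{align*}
&P-\widetilde A^T(P\otimes I_{\bar n})\widetilde A-E[C_0^TC_0]>0,\\
&\tr(E[D_0^TD_0])+\tr(E[B_0B_0^T]P)<\gamma^2.
\end{align*}
\end{theorem}

\medskip

\begin{proof}
The left-hand sides equal those of (\ref{eq:c1}) and (\ref{eq:c2}), by
(\ref{eq:gram}) and the cyclic property of the trace.
\end{proof}

\section{$H_2$ State-Feedback Controller Synthesis}
\label{sc:syn}

\subsection{Synthesis Problem}

We now add a control input $u_k\in{\bf R}^{p_u}$ and consider the plant
\begin{align}
x_{k+1}&=A_{\rm o}(\xi_k)x_k+B_{{\rm o}w}(\xi_k)w_k
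+B_{{\rm o}u}(\xi_k)u_k,\notag\\
z_k&=C_{\rm o}(\xi_k)x_k+D_{{\rm o}w}(\xi_k)w_k
+D_{{\rm o}u}(\xi_k)u_k, \label{eq:plant}
\end{align}
whose coefficients are again Borel functions.

\begin{assumption}
\label{as:plant}
Every entry of the six coefficient matrices in (\ref{eq:plant}) has a
finite second moment.
\end{assumption}

The feedback $u_k=Fx_k$ with a constant $F\in{\bf R}^{p_u\times n}$
produces a system $G_F$ of the form (\ref{eq:sys}), with
\begin{align*}
A&=A_{\rm o}+B_{{\rm o}u}F, & B&=B_{{\rm o}w},\\
C&=C_{\rm o}+D_{{\rm o}u}F, & D&=D_{{\rm o}w}.
\end{align*}
This system satisfies Assumption~\ref{as:sq}. The problem is to find a
stabilizing $F$ for which $\|G_F\|_2$ is below a prescribed level.

\subsection{Synthesis-Oriented Inequality Condition}

Put $E_D:=E[D_{{\rm o}w}(\xi_0)^TD_{{\rm o}w}(\xi_0)]$, and choose
\begin{itemize}
\item an $\bar n_u$-factor
$[\widetilde A_{\rm o},\widetilde B_{{\rm o}u}]$ of
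$[A_{\rm o}(\xi_0),B_{{\rm o}u}(\xi_0)]$,
\item a $\bar q_{zu}$-factor
$[\widetilde C_{\rm o},\widetilde D_{{\rm o}u}]$ of
$[C_{\rm o}(\xi_0),D_{{\rm o}u}(\xi_0)]$,
\item a $\bar p_w$-factor $\widetilde B_{{\rm o}w}$ of
$B_{{\rm o}w}(\xi_0)$,
\end{itemize}
where the first two are split after the $n$th column. These are the
matrices used in \cite{HOH}, since $\row([U,V])$ and $[\row(U),\row(V)]$
differ only by a fixed permutation of entries. The next statement is
therefore \cite[Theorem~5]{HOH}.

\begin{theorem}
\label{th:syn}
Let Assumptions~\ref{as:iid} and \ref{as:plant} hold, and let $\gamma>0$.
Some gain $F$ makes $G_F$ exponentially stable in the second moment with
$\|G_F\|_2<\gamma$ exactly when the LMIs
\begin{align}
&\begin{bmatrix}
X&*&*\\
\widetilde A_{\rm o}X+\widetilde B_{{\rm o}u}Y&X\otimes I_{\bar n_u}&*\\
\widetilde C_{\rm o}X+\widetilde D_{{\rm o}u}Y&0&I_{q_z\bar q_{zu}}
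\end{bmatrix}>0, \label{eq:s1}\\
&\begin{bmatrix}
R-E_D&*\\
\widetilde B_{{\rm o}w}&X\otimes I_{\bar p_w}
\end{bmatrix}>0,\qquad \tr(R)<\gamma^2 \label{eq:s2}
\end{align}
have a solution $X\in{\bf S}_+^{n\times n}$, $Y\in{\bf R}^{p_u\times n}$,
$R\in{\bf S}^{p_w\times p_w}$. Every solution provides such a gain through
$F=YX^{-1}$.
\end{theorem}

\medskip

\begin{proof}
The substitution $P=X^{-1}$, $F=YX^{-1}$ is a bijection between the pairs
$(X,Y)$ with $X>0$ and the pairs $(P,F)$ with $P>0$. Let $T$ and $J$ be
the maps associated with $G_F$. Recall that a symmetric block matrix
$[Z_{ij}]_{i,j=1,2}$ with $Z_{22}>0$ is positive definite if and only if
its Schur complement $Z_{11}-Z_{21}^TZ_{22}^{-1}Z_{21}$ is \cite{Boyd}.

In (\ref{eq:s1}), take $Z_{11}=X$. Multiplying (\ref{eq:gram}) for the
first two factors by $[X,Y^T]$ on the left and by its transpose on the
right, with $M=P$ and $M=I$ respectively, shows that the Schur complement
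is
\begin{align*}
X-XE[A_0^TPA_0+C_0^TC_0]X=X(P-T(P))X.
\end{align*}
Hence (\ref{eq:s1}) is equivalent to $T(P)<P$.

Similarly, the first inequality in (\ref{eq:s2}) says that
\begin{align*}
R>W:=E_D+\widetilde B_{{\rm o}w}^T(P\otimes I_{\bar p_w})
\widetilde B_{{\rm o}w},
\end{align*}
and $\tr(W)=J(P)$ by (\ref{eq:gram}). Thus (\ref{eq:s2}) implies
$J(P)<\gamma^2$. Conversely, if $J(P)<\gamma^2$, then $R=W+\delta I$
satisfies (\ref{eq:s2}) for small $\delta>0$. Both assertions now follow
from Theorem~\ref{th:main} applied to $G_F$.
\end{proof}

\section{Numerical Example}
\label{sc:ex}

An example that can be checked by hand shows why the mean is taken. Let
$\xi_k$ be i.i.d.\ normal with mean $0$ and variance $4$, and let
\begin{align*}
A_k=\begin{bmatrix}0&\xi_k\\0&0\end{bmatrix},\
B_k=\begin{bmatrix}0\\1\end{bmatrix},\
C_k=\begin{bmatrix}1&0\end{bmatrix},\ D_k=0.
\end{align*}
Then $T(\diag(p,q))=\diag(1,4p)$ and $J(\diag(p,q))=q$. The only nonzero
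term of the impulse response is $H_2=\xi_1$, so $\|G\|_2^2=4$. Since
$L^2(I)=0$ and $T^2(0)=\diag(1,4)$, we may take $m=2$ and $c=5$. This
gives $M_0=\diag(5,5)$, $M_1=\diag(1,20)$ and $M_k=\diag(1,4)$ for
$k\geq2$.

None of the $M_k$ satisfies (\ref{eq:c1}), because $M_k-M_{k+1}$ is never
positive definite. For $N\geq2$, however, their means satisfy
\begin{align*}
&P_N=\diag(1+4/N,\ 4+17/N),\\
&P_N-T(P_N)=\diag(4,1)/N>0,
\end{align*}
and $J(P_N)=4+17/N$. They therefore certify every bound
$\gamma>2=\|G\|_2$.

\section{Conclusions}
\label{sc:concl}

For discrete-time linear systems with i.i.d., square-integrable
coefficients, this paper proved the $H_2$ analysis and state-feedback
synthesis conditions of \cite{HOH} from the definitions. The matrix $P$
was obtained as a finite mean of iterates of an affine map. The same mean
also gave the Lyapunov theorem and the finiteness of the norm for stable
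systems, which the original proof required beforehand.

\end{document}
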